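# Rank Adaptation of Cholesky Row Penalties in Gaussian Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

**Summary.** Random effects are often selected by penalizing the row norms of a Cholesky factor of their covariance matrix $D$. Such a penalty sees only the variances. We ask whether it nevertheless profits when the selected effects are driven by a few latent factors. We study Gaussian linear mixed models with $n$ subjects, known fixed effects and error variance, and well-conditioned, possibly unbalanced designs. At most $s$ of $q$ candidate effects are nonzero, and $D$ has rank $r$, with nonzero eigenvalues bounded above and away from zero. All estimators are global maximizers over a bounded set. Suppose that $n/(q\log^2q)$ and $s/r$ exceed suitable constants. Then the best-tuned group LASSO with equal weights has worst-case squared Frobenius error of exact order
$$r^{3/4}s^{5/4}/n+s\log q/n+s(q/n)^{3/2}$$
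in probability, provided this quantity is at most one. In large samples, SCAD and the adaptive LASSO cannot improve on $s^2/n$ in the worst case under any tuning. Multiplying the group LASSO penalty by $(\operatorname{tr}D+\log q)^{1/2}$ reduces the error to $s(r+\log q)/n$, the minimax order for $2r\le s\le q^{1/2}$, with a penalty parameter that depends on neither $r$ nor $s$. The upper bounds extend to $q>n$ when the number of selected effects is capped.

*Key words:* Cholesky decomposition; Group LASSO; Low rank; Minimax rate; Penalized likelihood; Random effects selection; SCAD.

## 1. Introduction

A mixed model with $s$ correlated random effects has about $s^2/2$ covariance parameters, so estimation can be difficult even after the right effects have been selected. If those effects are combinations of $r$ latent factors, only about $rs$ parameters are needed. Cholesky-based selection methods (Chen and Dunson, 2003; Bondell, Krishna, and Ghosh, 2010) were not designed to exploit this. Ibrahim, Zhu, Garcia, and Guo (2011) write $D=\Gamma\Gamma^T$ and penalize each row of $\Gamma$ as a group (Yuan and Lin, 2006). They use the LASSO, the smoothly clipped absolute deviation (SCAD; Fan and Li, 2001), and the adaptive LASSO (ALASSO; Zou, 2006). Their model allows $D$ to be singular, but their penalty depends only on its diagonal. Does the resulting estimator adapt to the rank?

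To our knowledge, this question has not been studied. Later work carries row penalties to high dimensions (Li et al., 2018; Heiling et al., 2023), or restricts $\Gamma$ to a number of columns estimated beforehand (Heiling et al., 2024). In the spiked covariance model, minimax rates under joint sparsity and low rank are known (Cai, Ma, and Wu, 2013; Vu and Lei, 2013), and are attained by procedures that are given the rank or estimate it explicitly. For the rank-constrained group LASSO in multivariate regression, the bound of Bunea, She, and Wegkamp (2012) grows with the imposed rank, so it gives no gain for a square factor.

There is reason to expect a negative answer. Oymak et al. (2015) showed, for recovery from linear measurements, that combining the usual convex penalties for sparsity and rank is essentially no better than using one of them. Remedies include a norm built for a given sparsity level (Richard, Obozinski, and Vert, 2014) and elastic net penalties on factors of a given rank (Maly, 2023).

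We answer the question for Gaussian linear mixed models with known fixed effects and error variance, under the design and eigenvalue conditions of Section 3. The results concern global maximizers, and the lower bounds require $s/r$ to exceed a constant. In large samples, and apart from a term $s\log q$, the conclusions for $n$ times the squared error are as follows.

- The group LASSO with equal weights adapts in part. Its best worst-case order is exactly $r^{3/4}s^{5/4}$. It attains $rs$ when no variance is much larger than the average of the $s$ variances.
- SCAD and ALASSO do not adapt in the worst case. Their order is at least $s^2$, however they are tuned.
- A modified row penalty, still a function of the variances alone, attains $rs$ without being given $r$ or $s$.

Section 2 describes the model and the penalties. Section 3 states the results, and Section 4 explains the exponent $5/4$ through an example. Section 5 discusses the limitations. Proofs are in the Appendix.

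## 2. Row Penalties for Linear Mixed Models

### 2.1 Model Formulation

For $i=1,\dots,n$, let
$$y_i=X_i\beta+Z_i\Gamma b_i+\epsilon_i,\qquad b_i\sim N_q(0,I),\quad \epsilon_i\sim N_{n_i}(0,I),$$
with all $b_i$ and $\epsilon_i$ independent. The designs are fixed and may differ among subjects. We treat $\beta$ as known and subtract $X_i\beta$ from $y_i$. With $V_i(D)=I+Z_iDZ_i^T$, the log-likelihood is $-nL(D)/2$ up to a constant, where
$$L(D)=\frac1n\sum_{i=1}^n\{\log\det V_i(D)+y_i^TV_i(D)^{-1}y_i\}.$$
The $k$th row $\gamma_k$ of $\Gamma$ has norm $\sigma_k=D_{kk}^{1/2}$, the standard deviation of the $k$th random effect. True values carry an asterisk. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

### 2.2 Maximum Penalized Likelihood

Fix $K\ge3$ and an integer $M\le q$. Let $\mathcal M$ be the set of positive semidefinite $D$ with $\|D\|\le K$ and at most $M$ nonzero rows. A maximum penalized likelihood (MPL) estimate is any
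$$\hat D\in\arg\min_{D\in\mathcal M}\{L(D)+P(D)\}.$$
The main case is $M=q$, which restricts neither the support nor the rank. A smaller $M$ lets us cover $q>n$.

### 2.3 Penalty Functions

The penalties of Ibrahim et al. (2011) have the form $P(D)=\sum_k\phi_k(\sigma_k)$, where $\phi_k(0)=0$ and
$$\phi_k'(\sigma)=\begin{cases}\lambda w_k&\text{(LASSO)},\\ \lambda w_k/\tilde\sigma_k&\text{(ALASSO)},\\ \min\{\lambda w_k,\ (3.7\lambda w_k-\sigma)_+/2.7\}&\text{(SCAD)}.\end{cases}$$
Here $\tilde\sigma_k$ comes from the unpenalized estimate, and ALASSO holds a row at zero if $\tilde\sigma_k=0$. Those authors take $w_k=\sqrt k$, because $\gamma_k$ has $k$ free entries. We also consider equal weights, $w_k=1$.

We introduce the *product penalty*
$$P(D)=\lambda\,(\|\Gamma\|_F^2+h)^{1/2}\sum_{k=1}^q\|\gamma_k\|=\lambda\,(\operatorname{tr}D+h)^{1/2}\sum_{k=1}^q\sigma_k,\qquad h>0.\tag{1}$$
It replaces the row length $k$ by the fitted total variance plus $h$. Products of norms have been applied to individual columns of a factorization (Haeffele, Young, and Vidal, 2014), where they induce convex penalties on the product matrix. In contrast, (1) is concave in $D$.

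## 3. Theoretical Results

Let $1\le r\le s\le M\le q$ and $q\ge3$. Throughout, $c,C,c_0,C_0,C_1$ are positive constants that depend only on $K$. We use the following assumptions.

**(C1)** For every $i$, each principal submatrix of $Z_i^TZ_i$ of order at most $2M$ has its eigenvalues in $[1/K,K]$.

**(C2)** $M\log^2q\le c_0n$.

**(C3)** $D^*$ has at most $s$ nonzero rows and has rank $r$, with nonzero eigenvalues in $[1/K,K]$.

**Theorem 1.** *Under (C1)–(C3), the following holds with probability at least $1-q^{-2}$. For every $\lambda$ with*
$$n\lambda^2\ge C_0\{r+\log q+(M^3/n)^{1/2}\},$$
*every equal-weight LASSO estimate satisfies*

*(i)* $\displaystyle\|\hat D-D^*\|_F^2\le C\Big(\lambda^2s+\frac{r^3s^2}{n^4\lambda^6}\Big)$;

*(ii)* $\|\hat D-D^*\|_F^2\le C\lambda^2s$, *if in addition* $\max_kD^*_{kk}\le K\operatorname{tr}(D^*)/s$.

Take $M=q$ and $n\lambda^2=C_0\{(r^3s)^{1/4}+\log q+(q^3/n)^{1/2}\}$. Part (i) then bounds the error by a multiple of
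$$\mathcal R=\frac{r^{3/4}s^{5/4}}{n}+\frac{s\log q}{n}+s\Big(\frac qn\Big)^{3/2}.$$
The next result shows that all three terms are necessary.

**Theorem 2.** *Assume (C1) and (C2) with $M=q$, and suppose that $s\ge C_1r$ and $\mathcal R\le1$. There is a $D^*$ satisfying (C3) for which, with probability at least $0.9$, every equal-weight LASSO estimate for every $\lambda\ge0$ satisfies*
$$\|\hat D-D^*\|_F^2\ge c\,\mathcal R.$$

The bound holds along the whole solution path at once. It therefore applies to every tuning rule, including the $\mathrm{IC}_Q$ criterion of Ibrahim et al. (2011) and rules that know $D^*$.

The other penalties of Section 2.3 obey lower bounds with larger powers of $s$.

**Theorem 3.** *Assume (C1) with $M=q$, and suppose that $s\ge C_1r$ and that $n$ exceeds a threshold depending on $q$ and $K$. In each case below there is a $D^*$ satisfying (C3) for which, with probability at least $0.9$, the bound holds for every $\lambda\ge0$ and every MPL estimate.*

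*(i) For SCAD and ALASSO, with $w_k=1$ or $w_k=\sqrt k$,* $\ \|\hat D-D^*\|_F^2\ge c\,s^2/n$.

*(ii) For the LASSO with $w_k=\sqrt k$,* $\ \|\hat D-D^*\|_F^2\ge c\,r^{2/3}s^{4/3}/n$.

SCAD and ALASSO are designed to leave large effects almost unpenalized. The proof of part (i) shows that this feature is what prevents them from exploiting low rank. The product penalty removes the losses found in both Theorems 2 and 3.

**Theorem 4.** *Under (C1)–(C3), the following holds with probability at least $1-q^{-2}$ for every MPL estimate with penalty (1) and $n\lambda^2\ge C_0(1+h^{-1}\log q)$.*

*(i) $\|\hat D-D^*\|_F^2\le C\lambda^2s(r+h)$. In particular, $h=\log q$ and $\lambda^2=2C_0/n$ give an error of order at most*
$$s(r+\log q)/n .$$

*(ii) If $h=1$, $\lambda^2r^2s\le c_0$, and $Z_i^TZ_i$ is the same for all $i$, then $\operatorname{rank}\hat D=r$.*

For comparison, take $Z_i=I_q$ and $s\ge2r$. Cai et al. (2013) showed that every estimator of the projection onto the range of $D^*$ has worst-case mean squared Frobenius error at least of order $\min[r,\ s\{r+\log(eq/s)\}/n]$. By the Davis–Kahan theorem, the same holds for estimators of $D^*$. The rate in part (i) is thus the minimax order when $2r\le s\le q^{1/2}$. The new point is that a penalty on the variances alone attains it, including in unbalanced designs. Table 1 collects the results.

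**Table 1.** *Worst-case order of $n\|\hat D-D^*\|_F^2$ under the best tuning, for $M=q$, large $n$, and $s\ge C_1r$*

| Penalty | Order |
|---|---|
| SCAD or ALASSO | at least $s^2$ |
| LASSO, $w_k=\sqrt k$ | at least $r^{2/3}s^{4/3}$ |
| LASSO, $w_k=1$ | exactly $r^{3/4}s^{5/4}+s\log q$ |
| LASSO, $w_k=1$, variances as in Theorem 1(ii) | at most $rs+s\log q$ |
| Product penalty | at most $rs+s\log q$ |

## 4. An Example with Two Variance Levels

This section is informal and is not used in the proofs. Near $D^*$, the equal-weight LASSO charges $\lambda/(2\sigma_k^*)$ per unit of variance added to effect $k$. It therefore acts as a weighted trace penalty.

Put $\tau=\sqrt n\lambda$. If all $s$ variances are near $r/s$, the charge is of order $\tau\sqrt{s/(rn)}$. The noise in the selected block has operator norm of order $\sqrt{s/n}$, so spurious factors are suppressed once $\tau^2$ is a large multiple of $r$. The squared bias is of order $\tau^2s/n$, which gives the rate $rs/n$.

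Now let $m\ll s$ effects carry half of the total variance. Adding variance to these effects costs only $\tau\sqrt{m/(rn)}$. A spurious factor can load mainly on one of them and use small loadings on the other effects to fit noise. Its net gain from doing so is of order $\mu=\sqrt{rs/n}/\tau$ per unit of variance, which exceeds the cost when $m\lesssim r^2s/\tau^4$.

Up to $m$ such factors appear, each with eigenvalue of order $\mu$. They contribute $m\mu^2\asymp r^3s^2/(n\tau^6)$ to the error. Balancing this against $\tau^2s/n$ gives $\tau^8=r^3s$ and the exponent $5/4$. The least favorable $m$ is $\sqrt{rs}$.

With the product penalty, differentiating the factor $(\operatorname{tr}D+h)^{1/2}$ adds a charge common to all effects. In this example that charge is a large multiple of $\mu$, so the spurious factors no longer pay.

## 5. Discussion

Under (C1)–(C3), a penalty intended only to remove random effects also regularizes the rank of those that remain. How well it does so depends on its shape. The penalties with oracle properties do worst, because imitating the unpenalized fit on the true support is a poor goal when $r\ll s$.

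The results have several limits. They concern estimation error and rank, and we do not claim that the support is recovered exactly. Assumption (C1) requires $n_i\ge\min(2M,q)$, and the tuning constants depend on $K$. We have not shown that the lower bounds of Theorem 3 are attained. Non-Gaussian responses and unknown $\beta$ or error variance are not covered.

We also give no polynomial-time algorithm. Because (1) is concave in the variances, its tangent at the current nonzero rows is a majorizing ridge penalty on $\Gamma$, which fits readily into an EM algorithm. Such an algorithm need not find the global optimum. The hardness results of Berthet and Rigollet (2013) suggest that this difficulty is intrinsic when $n\ll s^2$.

## Appendix: Proofs

The constants $c$ and $C$ may change from line to line. They do not depend on $c_0$, $C_0$, $C_1$, or the number $\eta$ used below. We take $c_0$ small and $C_0,C_1$ large.

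Write $\langle A,B\rangle=\operatorname{tr}(A^TB)$ and $\|\cdot\|_*$ for the nuclear norm. For an index set $I$, let $N_I$ be the $I\times I$ block of $N$, padded with zeros when convenient. Let $S$ be the set of nonzero rows of $D^*$. For the matrix $D$ under discussion, put $\Delta=D-D^*$ and $\delta=\|\Delta\|_F$.

### A.1 The Likelihood

Define $A_i(D)=Z_i^TV_i(D)^{-1}Z_i$ and $g_i(D)=Z_i^TV_i(D)^{-1}y_i$. Then
$$\nabla L(D)=\frac1n\sum_i\{A_i(D)-g_i(D)g_i(D)^T\}.$$
The vectors $g_i=g_i(D^*)$ are independent $N\{0,A_i(D^*)\}$, and $A_i(D^*)\preceq Z_i^TZ_i$. Put $W=-\nabla L(D^*)$.

Suppose that $D$ and $D'=D+N$ belong to $\mathcal M$ and are supported on $I$, with $|I|\le2M$. Restrict all vectors and matrices to $I$, and put $\Xi_i=(Z_i^TZ_i)_I$. Then $A_i(D)=(\Xi_i^{-1}+D)^{-1}$ has eigenvalues in $[1/(2K),K]$. The resolvent identity gives
$$A_i(D')=A_i(D)-A_i(D')NA_i(D),\qquad g_i(D')=g_i(D)-A_i(D')Ng_i(D),\tag{A1}$$
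$$L(D')-L(D)=\frac1n\sum_i\Big[\log\det\{I+A_i(D)N\}-g_i(D)^TNg_i(D)+\|A_i(D')^{1/2}Ng_i(D)\|^2\Big].\tag{A2}$$

For a fixed $I$ of size $m\le2M$, Bernstein's inequality and a net of the sphere (as in Vershynin, 2018, Theorem 4.6.1) give
$$\|W_I\|\le C\sqrt{m/n}\quad\text{with probability at least }0.99.\tag{A3}$$

**Lemma 1.** *With probability at least $1-q^{-3}$, every matrix $N$ supported on a block $I\times I$ with $|I|=m\le2M$ satisfies*
$$|\langle W,N\rangle|\le C\sqrt{m/n}\,\big(\|N\|_*+\sqrt{\log q}\,\|N\|_F\big).$$

*Proof.* Fix $I$, and let $Y$ be the $n\times m$ matrix whose rows are the $g_i$ restricted to $I$. It is the image of a standard Gaussian matrix under a linear map of norm at most $\sqrt K$.

By (A3) and the Gaussian isoperimetric inequality, with probability at least $1-q^{-5m}$ there is a matrix $Y'$ such that $\|Y-Y'\|_F^2\le10Km\log q$ and $W'=\{Y'^TY'-\mathbb E(Y^TY)\}/n$ has norm at most $C\sqrt{m/n}$. Since $\|Y'\|\le C\sqrt n$ and $m\log q\le n$, we get $\|W_I-W'\|_F\le C\sqrt{m\log q/n}$.

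Bound $\langle W',N\rangle$ by nuclear norm duality and the remainder by Cauchy–Schwarz. The total failure probability is at most $\sum_{m\ge1}q^mq^{-5m}\le q^{-3}$. ∎

**Lemma 2.** *With probability at least $1-q^{-3}$, every $D\in\mathcal M$ satisfies*
$$L(D)-L(D^*)\ge c\delta^2-\langle W,\Delta\rangle-1/n.$$

*Proof.* Restrict to a set $I$ that is the union of $S$ and $M$ indices containing the support of $D$, and let $m=|I|$. By (A2),
$$L(D)-L(D^*)=\frac1n\sum_{i,j}\Big\{\log(1+\nu_{ij})-\frac{\nu_{ij}}{1+\nu_{ij}}\Big\}-\langle W,\Delta\rangle+R(\Delta)-\mathbb ER(\Delta).$$
Here $\nu_{ij}\in(-1,K^2]$ are the eigenvalues of $A_i(D^*)\Delta$, and $R(\Delta)=n^{-1}\sum_i\|A_i(D)^{1/2}\Delta g_i\|^2$. The first term is at least $c\delta^2$.

We use Theorem 3.1 of Krahmer, Mendelson, and Rauhut (2014). Let a set of matrices have Frobenius radius $d_F$, operator norm radius $d_o$, and Talagrand functional $\gamma$ (that is, $\gamma_2$) for the operator norm. For a standard Gaussian vector $\xi$,
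$$\sup_B\big|\|B\xi\|^2-\|B\|_F^2\big|\le C\{\gamma(\gamma+d_F)+d_Fd_o\}+x$$
except with probability $2\exp[-c\min\{x^2/(d_o(\gamma+d_F))^2,\ x/d_o^2\}]$.

We have $nR(\Delta)=\|B_\Delta\xi\|^2$, where $B_\Delta$ is block diagonal with blocks $A_i(D)^{1/2}\Delta A_i(D^*)^{1/2}$. On $\{\delta\le\rho\}$, we have $d_F\le K\sqrt n\rho$ and $d_o\le K\rho$. The square root is operator Lipschitz on matrices with spectrum in $[1/(2K),K]$, so (A1) gives $\|B_\Delta-B_{\Delta'}\|\le C\|\Delta-\Delta'\|$.

By the dual Sudakov inequality and a volume bound, the Frobenius ball of radius $\rho$ has operator norm entropy at most $C\min\{m/u^2,\ m^2\log(3/u)\}$ at scale $u\rho$, for $0<u\le1$. Dudley's integral, split at $u=1/m$, and (C2) give
$$\gamma\le C\rho\sqrt m\log(em)\le C\rho\sqrt{c_0n}.$$
Take $x=\varepsilon n\rho^2$ for a small fixed $\varepsilon$. Then $|R-\mathbb ER|\le(C\sqrt{c_0}+\varepsilon)\rho^2$ on $\{\delta\le\rho\}$, except with probability $2e^{-c\varepsilon^2n}$.

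Take a union bound over at most $q^M$ sets $I$ and at most $C\log n$ radii $\rho=2^j/\sqrt n$, $j\ge0$. For small $c_0$, the failure probability is at most $q^{-3}$. Every $D$ is covered by a radius with $\rho^2\le4\delta^2+1/n$, which proves the lemma. ∎

### A.2 The Spurious Factors

For $D\in\mathcal M$, write $D=UU^T+E$, where $U$ is $q\times r$ and $UU^T$ is a best rank-$r$ approximation of $D$. Then $E\succeq0$ and $\|E\|_F\le\delta$, so $\|UU^T-D^*\|_F\le2\delta$.

Write $D^*=U^*U^{*T}$ with $U^*$ of size $q\times r$. Lemma 5.4 of Tu et al. (2016) states that
$$\min_{O^TO=I}\|UO-U^*\|_F^2\le\frac{\|UU^T-D^*\|_F^2}{2(\sqrt2-1)\lambda_r(D^*)},$$
where $\lambda_r$ denotes the $r$th largest eigenvalue. We may therefore assume that $\|U-U^*\|_F\le C\delta$. Let $a_k$ be the row norms of $U$, and let $x_k=E_{kk}^{1/2}$. Then
$$\sigma_k^2=a_k^2+x_k^2,\qquad\sum_k(a_k-\sigma_k^*)^2\le C\delta^2,\qquad\sum_kx_k^4\le\delta^2.\tag{A4}$$

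Put $d_k=\sigma_k-a_k$ for $k\in S$ and $d_k=\sigma_k$ otherwise, so that $d_k\ge0$. Define
$$t^2=\operatorname{tr}E,\qquad G=\sum_kd_k,\qquad J=\sum_k\sigma_k,\qquad J_a=\sum_{k\in S}a_k,\qquad J^*=\sum_k\sigma_k^*.$$
By (A4) and Cauchy–Schwarz,
$$J=J_a+G,\qquad J_a\le C\sqrt{rs},\qquad|J_a-J^*|\le C\sqrt s\,\delta,\qquad x_k^2\le2\sigma_kd_k,\qquad\sum_kx_k\le\sqrt{2JG}.\tag{A5}$$

**Lemma 3.** *On the event of Lemma 1, every $D\in\mathcal M$ satisfies*
$$\sqrt n\,|\langle W,\Delta\rangle|\le C\Big\{\sqrt{s(r+\log q)}\,\delta+t\sqrt{JG}+G\sqrt{\operatorname{tr}D+\log q}\Big\}.$$
*Moreover, $|z^TWz|\le C\sqrt{\log q/n}\,\|z\|_1$ for every unit vector $z$ with at most $2M$ nonzero entries.*

*Proof.* We use a dyadic form of the sorting device of Candès, Romberg, and Tao (2006). Let $N=BB^T$, let $I_{j-1}\subset I_j$, and let $B_{(j)}$ consist of the rows of $B$ in $I_j\setminus I_{j-1}$. The shell $N^{(j)}=N_{I_j}-N_{I_{j-1}}$ satisfies
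$$\|N^{(j)}\|_*\le2\|B_{(j)}\|_F\|B\|_F,\qquad\|N^{(j)}\|_F\le\min\{2\|B_{(j)}\|_F\|B\|,\ \|N\|_F\}.\tag{A6}$$
Also, for any nonincreasing nonnegative sequence $(\alpha_k)$ and integer $p\ge1$,
$$\sum_{j\ge1}2^jp\,\alpha_{2^{j-1}p}\le4\sum_k\alpha_k.\tag{A7}$$

First take $B=\Gamma$. For $j\ge0$, let $I_j$ consist of $S$ and the $2^js$ largest nonzero rows outside $S$, or all of them if there are fewer. By (A7),
$$\sum_{j\ge1}|I_j|^{1/2}\|B_{(j)}\|_F\le4\sum_{k\notin S}\sigma_k\le4G.$$
These shells sum to $\Delta-\Delta_{I_0}$. By Lemma 1 and (A6), they contribute at most $CG\sqrt{\operatorname{tr}D+\log q}$ to $\sqrt n|\langle W,\Delta\rangle|$.

Next, $|I_0|\le2s$ and $\Delta_{I_0}=(UU^T-D^*)_{I_0}+E_{I_0}$. The first summand has rank at most $2r$ and Frobenius norm at most $2\delta$. It contributes at most $C\sqrt{s(r+\log q)}\,\delta$.

For the second summand, write $E_{I_0}=BB^T$ and form shells from the $1,2,4,\dots$ largest rows of $B$. By (A6) and (A7), the nuclear norm terms in Lemma 1 sum to at most $Ct\sum_kx_k\le Ct\sqrt{JG}$. Using $\|N^{(j)}\|_F\le\delta$, the Frobenius norm terms form a geometric series with sum at most $C\sqrt{s\log q}\,\delta$.

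The last assertion follows from the same shells with $B=z$, using the first Frobenius bound in (A6). ∎

### A.3 Upper Bounds

Work on the intersection of the events of Lemmas 1 and 2, which has probability at least $1-q^{-2}$. Apply the notation of Section A.2 to $D=\hat D$. Since $D^*\in\mathcal M$,
$$c\delta^2+P(\hat D)-P(D^*)\le\langle W,\Delta\rangle+1/n.\tag{A8}$$

*Proof of Theorem 1.* Put $\tau=\sqrt n\lambda$. We may assume $\delta\ge n^{-1/2}$, since otherwise there is nothing to prove. By (A5) and (A8),
$$c\sqrt n\,\delta^2+\tau G\le\sqrt n\langle W,\Delta\rangle+C\tau\sqrt s\,\delta.\tag{A9}$$

We first bound $t$. Lemma 1 with $\|\Delta\|_*\le\sqrt{2M}\delta$ gives $\delta\le C\sqrt{M/n}(\sqrt M+\tau)$. Since $E$ has rank at most $M$ and $M^2/n\le(M^3/n)^{1/2}\le\tau^2/C_0$,
$$t^2\le\sqrt M\,\delta\le C\{(M^3/n)^{1/2}+\tau M/\sqrt n\}\le C\tau^2/\sqrt{C_0}.$$

Now insert Lemma 3 in (A9), using $J\le C\sqrt{rs}+G$ and $\operatorname{tr}\hat D\le Kr+t^2$. The right side of (A9) is at most
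$$C\tau\sqrt s\,\delta+Ct(rs)^{1/4}G^{1/2}+CG\big(t+\sqrt{r+\log q}\big).$$
For large $C_0$, the last term is at most $\tau G/4$. The middle term is at most $\tau G/4+\mu t^2$, where $\mu=C\sqrt{rs}/\tau$. Hence
$$c\sqrt n\,\delta^2+\tau G/2\le C\tau\sqrt s\,\delta+\mu\sum_kx_k^2.$$

Let $\zeta=\tau/(4\mu)$. A row with $\sigma_k\le\zeta$ has $\mu x_k^2\le\tau d_k/2$, by (A5). If $m$ rows have $\sigma_k>\zeta$, their $x_k^2$ sum to at most $\sqrt m\,\delta$, by (A4). Therefore
$$c\sqrt n\,\delta\le C\tau\sqrt s+\mu\sqrt m.\tag{A10}$$

Let $m^*=\#\{k:\sigma_k^*>\zeta/3\}$. We have $\sigma_k\le\sigma_k^*+|a_k-\sigma_k^*|+x_k$, and $m=0$ unless $\zeta\le\sqrt K$. Thus (A4) gives $m\le m^*+C\delta^2/\zeta^4$. Moreover,
$$\mu/\zeta^2\le C(r/\tau^2)^{3/2}s^{3/2}/\tau^2\le C\sqrt n/C_0.$$
The resulting term in $\delta$ can be absorbed on the left of (A10), leaving
$$n\delta^2\le C(\tau^2s+\mu^2m^*).$$

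For (i), $m^*\le9Kr/\zeta^2$, so $\mu^2m^*\le Cr^3s^2/\tau^6$. For (ii), $\zeta\ge cC_0\sqrt{r/s}$ while $\sigma_k^*\le K\sqrt{r/s}$, so $m^*=0$. ∎

*Proof of Theorem 4.* (i) Put
$$T=(\operatorname{tr}\hat D+h)^{1/2},\qquad T_a=(\|U\|_F^2+h)^{1/2},\qquad T^*=(\operatorname{tr}D^*+h)^{1/2},$$
and let $Q=JT-J_aT_a$. Since $T^2-T_a^2=t^2$,
$$Q\ge GT,\qquad Q\ge J(T-T_a)\ge\frac{Jt^2}{2T}.$$
Multiplying these inequalities gives $t\sqrt{JG}\le\sqrt2\,Q$. The first also gives $G\sqrt{\operatorname{tr}\hat D+\log q}\le Q\sqrt{1+h^{-1}\log q}$. Lemma 3 and the condition on $\lambda$ now yield
$$\langle W,\Delta\rangle\le C\lambda\sqrt{s(r+h)}\,\delta+\lambda Q/2.$$
By (A5) and $|T^*-T_a|\le\|U-U^*\|_F$,
$$J^*T^*-J_aT_a=(J^*-J_a)T^*+J_a(T^*-T_a)\le C\sqrt{s(r+h)}\,\delta.$$
Substituting in (A8), we obtain $c\delta^2+\lambda Q/2\le C\lambda\sqrt{s(r+h)}\,\delta+1/n$. Hence
$$\delta^2+\lambda Q\le C\lambda^2s(r+h).\tag{A11}$$

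(ii) By (A11), $\delta<1/K$, so $\operatorname{rank}\hat D\ge r$. Also
$$\lambda JT=\lambda J_aT_a+\lambda Q\le C\sqrt{c_0}.\tag{A12}$$
Suppose that the rank exceeds $r$. Restrict to the union of the two supports, and let $\Xi$ be the common Gram matrix there. Choose a unit vector $z$ in the range of $\hat D$ with $D^*\Xi z=0$. Put
$$v=z+\hat D\Xi z,\qquad e=(z^T\Xi\hat D\Xi z)^{1/2}.$$
Then $A_i(\hat D)v=\Xi z=A_i(D^*)z$. The vector $A_i(D)^{-1}g_i(D)$ does not depend on $D$, so $v^Tg_i(\hat D)=z^Tg_i$. It follows that
$$v^T\nabla L(\hat D)v=e^2-z^TWz,\qquad\|v\|\ge K^{-2}.$$
In addition, $|v_k-z_k|\le\sigma_ke$, so $\|z\|_1\le\|v\|_1+Je$.

On the nonzero rows, the gradient of $P$ is the diagonal matrix $\Omega$ with $\Omega_{kk}=\lambda(T/\sigma_k+J/T)/2$. By Cauchy–Schwarz,
$$v^T\Omega v\ge\frac\lambda2\Big(\frac TJ\|v\|_1^2+\frac JT\|v\|^2\Big)\ge c\lambda\Big(\|v\|_1+\frac JT\Big).$$
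Since $v$ lies in the range of $\hat D$, the matrix $\hat D-\varepsilon vv^T$ belongs to $\mathcal M$ for small $\varepsilon>0$. Optimality gives $v^T\{\nabla L(\hat D)+\Omega\}v\le0$. With Lemma 3, this becomes
$$e^2+c\lambda(\|v\|_1+J/T)\le C\,C_0^{-1/2}\lambda(\|v\|_1+Je).$$
For large $C_0$, it follows that $c\lambda J/T\le\lambda Je-e^2\le\lambda^2J^2/4$. Thus $\lambda JT\ge c$, contradicting (A12). ∎

### A.4 Lower Bounds

Let $M=q$ and $\kappa=s/r\ge C_1$. We take $D^*=U^*U^{*T}$, where the $r$ columns of $U^*$ are unit vectors with disjoint supports. Two constructions are used.

*Construction A($\alpha$), for $\alpha\in\{1/2,2/3\}$.* Each column has $\lfloor\kappa^\alpha\rfloor$ equal entries in a set $H$ and $\lfloor\kappa/3\rfloor$ equal entries in a disjoint set $F$. Each group has squared norm $1/2$. The effects in $H$ are listed first, followed by those in $F$.

*Construction B.* Each column has $\lfloor\kappa/3\rfloor$ entries in each of three disjoint sets $H$, $F$, $F_0$, listed in that order. The entries equal $\sigma_+$ on $H\cup F$ and $\sigma_+/\kappa$ on $F_0$. Normalization gives $\sigma_+\asymp\kappa^{-1/2}$.

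In both constructions $|F|\ge s/4$. With probability at least $0.94$, the following all hold.

1. $\|W\|\le C\sqrt{q/n}$ and $\|W_S\|\le C\sqrt{s/n}$.
2. $\sum_{k\in H}|W_{kk}|\le C|H|/\sqrt n$ and $|\operatorname{tr}W|\le Cq/\sqrt n$.
3. At least $7/8$ of the entries in the $F\times H$ block of $W$, and at least $7/8$ of all off-diagonal entries, exceed $c/\sqrt n$ in absolute value.

The first item is (A3), and the second is Markov's inequality. For the third, fix $j\ne k$ and condition on $(g_{ij})_{i\le n}$. Then $W_{jk}$ is normal with variance at least $c\sum_ig_{ij}^2/n^2$. Hence $\Pr(|W_{jk}|\le\varepsilon/\sqrt n)\le C\varepsilon$, and Markov's inequality applies to the number of small entries.

Work on this event, and let $\hat D$ be an MPL estimate with $\delta\le1$. Then $\|\hat D\|\le2$, so the norm constraint is inactive. Let $Y$ and $\hat Y$ have rows $g_i$ and $g_i(\hat D)$. We have $\|Y\|\le C\sqrt n$, and (A1) gives $\|\hat Y-Y\|_F\le C\sqrt n\,\delta$. Consequently $\|\hat Y\|\le C\sqrt n$ and
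$$\|\nabla L(\hat D)+W\|_F\le C\delta.\tag{A13}$$
Use optimality, (A2), and $\log\det(I+AN)\le\operatorname{tr}(AN)$. Whenever $\hat D+N\succeq0$ and $\|N\|\le1$, they give
$$\langle W,N\rangle\le P(\hat D+N)-P(\hat D)+C(\delta+\|N\|_F)\|N\|_F.\tag{A14}$$

For $P=\sum_k\phi_k(\sigma_k)$, write $p_k=\phi_k'(\sigma_k)$ on the nonzero rows of $\hat D$. The next lemma shows that large slopes $p_k$ cause bias, while small slopes admit spurious factors.

**Lemma 4.** *In this setting, the following hold.*

*(a)* $\displaystyle\sum_{k\in S:\,\sigma_k>0}p_k^2\le C\big(\delta^2+rs/n+sq^2/n^2\big)$.

*(b) There is a constant $c_2>0$ with the following property. Let $1\le\theta\le s^{1/4}$. Suppose that at least half of the rows in $F$ have $\sigma_k>0$ and $p_k/\sigma_k\le\theta\sqrt{s/n}$. Suppose also that at least half of those in $H$ have $\sigma_k>0$ and $p_k/\sigma_k\le c_2\theta^{-1}\sqrt{s/n}$. Then $\delta^2\ge c|H|s/(n\theta^2)$.*

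*Proof.* (a) Any square factor $\hat\Gamma$ of $\hat D$ locally minimizes $L(\Gamma\Gamma^T)+P(\Gamma\Gamma^T)$ over all square matrices. Stationarity in a nonzero row $k$ shows that row $k$ of $2\nabla L(\hat D)\hat\Gamma$ has norm $p_k$. Let $\Pi$ be the coordinate projection onto $S$. By (A13), the sum in (a) is at most $C\delta^2+8\langle W\Pi W,\hat D\rangle$. Finally,
$$\langle W\Pi W,\hat D\rangle\le\|W_S\|^2\operatorname{tr}D^*+\sqrt s\,\|W\|^2\delta\le C\big(rs/n+\delta^2+sq^2/n^2\big).$$

(b) Let $F'$ and $H'$ be the sets of rows described, and let $W_0$ be the $F'\times H'$ block of $W$. It contains at least a quarter of the $F\times H$ entries, so $\|W_0\|_F^2\ge c|H|s/n$.

Put $\omega=\theta\sqrt{s/n}+\|W_S\|\le C\theta\sqrt{s/n}$. Let $B$ be the $q\times|H'|$ matrix equal to the identity on the rows $H'$, to $W_0/\omega$ on the rows $F'$, and to zero elsewhere. Then
$$\|BB^T\|_F=\|I+W_0^TW_0/\omega^2\|_F\le2|H|^{1/2}.$$
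Let $\Omega$ be diagonal with entries $p_k/(2\sigma_k)$ on $F'\cup H'$. For small $c_2$ and large $C_1$,
$$\langle W-\Omega,BB^T\rangle\ge\frac{2\|W_0\|_F^2}{\omega}-\frac{\|W_0\|_F^2}{\omega}-\frac{C|H|}{\sqrt n}-\frac{c_2|H|}{\theta}\sqrt{\frac sn}\ \ge\ \frac{c|H|}{\theta}\sqrt{\frac sn}.$$
Taking $N=\varepsilon BB^T$ in (A14) and letting $\varepsilon\downarrow0$ bounds the left side by $C\delta|H|^{1/2}$. ∎

*Proof of Theorem 2.* Use Construction A($1/2$). Suppose that some estimate has $\delta^2\le\eta\mathcal R$, where $\eta$ is a small constant, and take $C_1\ge\eta^{-4}$. We show that $\delta^2\ge c\mathcal R$ with $c$ independent of $\eta$. This is a contradiction once $\eta<c$.

By (A4), $\sum_k(\sigma_k^*-\sigma_k)_+^2\le C\eta$. The true variances are constant on each of $H$ and $F$, and sum to $r/2$ on each. Hence at least half of the rows in each set have $\sigma_k\ge\sigma_k^*/2$.

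Also $rs/n\le\kappa^{-1/4}\mathcal R$, and $\mathcal R\le1$ implies $sq^2/n^2\le s^{-1/3}\mathcal R$. Lemma 4(a) therefore gives
$$\lambda^2\le C\eta\mathcal R/s.\tag{A15}$$
There are three cases, according to which term of $\mathcal R$ is largest.

*The first term is largest.* Then $\lambda^2\le C\eta\kappa^{-3/4}s/n$. On the rows just identified, $(p_k/\sigma_k)^2$ is at most $C\eta\kappa^{1/4}s/n$ in $F$ and at most $C\eta\kappa^{-1/4}s/n$ in $H$. Apply Lemma 4(b) with $\theta=\kappa^{1/8}$ and $|H|\asymp s\kappa^{-1/2}$. It gives
$$\delta^2\ge cs^2\kappa^{-3/4}/n=c\,r^{3/4}s^{5/4}/n\ge c\mathcal R.$$

*The second term is largest.* Then $\log q\ge s^{1/4}$, so $s\le q^{1/4}$ for large $C_1$. Let $u^*$ and $u$ be the first columns of $U^*$ and $U$.

Condition on the coordinates in $S$ of all the $g_i$. The part of $Wu^*$ outside $S$ is then Gaussian, with covariance at least $cn^{-2}\sum_i(g_i^Tu^*)^2I$. With probability at least $0.99$, this is at least $(c_3/n)I$ for a constant $c_3>0$. That part is then the sum of an $N\{0,(c_3/n)I\}$ vector and an independent vector.

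Given the latter vector, the coordinates are independent, and each exceeds $\rho=(c_3\log q/n)^{1/2}$ in absolute value with probability at least $q^{-0.6}$. Thus, with overall probability at least $0.98$, at least $s$ coordinates do so. This event does not depend on $\lambda$, and we add it to those above.

Let $\xi_k=\varepsilon\rho\operatorname{sign}(Wu^*)_k$ on $s$ such coordinates, and let $\xi_k=0$ elsewhere. Replacing $u$ by $u+\xi$ changes $\hat D$ by $N=u\xi^T+\xi u^T+\xi\xi^T$. Since $\mathcal R\le1$, we have $\|N\|_F\le C\|\xi\|\le1$ for small $\varepsilon$. The penalty rises by at most $\lambda\sqrt s\|\xi\|$, while $\|u-u^*\|\le C\delta$ gives
$$\langle W,N\rangle\ge2\rho\sqrt s\,\|\xi\|-C(\delta+\|\xi\|)\|\xi\|.$$
By (A15), $\lambda\le\rho$. Hence (A14) gives $\rho\sqrt s\le C(\delta+\varepsilon\rho\sqrt s)$. For small $\varepsilon$, we conclude that $\delta^2\ge cs\log q/n\ge c\mathcal R$.

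*The third term is largest.* Take $N=\varepsilon(W+\|W\|I)\succeq0$. By items 1–3 and $q\ge C_1$,
$$\langle W,N\rangle=\varepsilon\big(\|W\|_F^2+\|W\|\operatorname{tr}W\big)\ge c\varepsilon q^2/n,\qquad\|N\|_F\le C\varepsilon q/\sqrt n.$$
By (A15), the penalty rises by at most $\lambda q(2\varepsilon\|W\|)^{1/2}\le C\sqrt{\eta\varepsilon}\,q^2/n$. Choose $\varepsilon$ small and then $\eta$ small. Now (A14) gives
$$\delta^2\ge cq^2/n\ge cs(q/n)^{3/2}\ge c\mathcal R.\qquad∎$$

*Proof of Theorem 3.* We may assume $\delta^2\le s^2/n$. For large $n$, this forces $\sigma_k/\sigma_k^*\in[1/2,2]$ for all $k\in S$. The same is true of $\tilde\sigma_k/\sigma_k^*$ on the event of Lemma 2, because that lemma bounds the unpenalized error by $C(\|W\|_F+n^{-1/2})$. For large $n$, the term $sq^2/n^2$ in Lemma 4(a) is at most $rs/n$.

(i) Use Construction B. By Lemma 4(a), some $j\in F_0$ has $p_j\le C\sqrt{s/n}$. Let $k\in H\cup F$, so that $w_k\le w_j$.

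For ALASSO, $p_k\le4p_j/\kappa$. Hence $p_k/\sigma_k\le C\kappa^{-1/2}\sqrt{s/n}\le c_2\sqrt{s/n}$.

For SCAD, the form of the derivative gives $3.7\lambda w_j\le\sigma_j+3.7p_j$, which is at most $3\sigma_+/\kappa$ for large $n$. Thus $3.7\lambda w_k<\sigma_k$ and $p_k=0$.

In both cases, Lemma 4(b) with $\theta=1$ and $|H|\ge s/4$ gives $\delta^2\ge cs^2/n$.

(ii) Use Construction A($2/3$). Suppose that $\delta^2\le\eta s^2\kappa^{-2/3}/n$, and take $C_1\ge\eta^{-3}$. Since $\sum_{k\in F}k\ge cs^2$, Lemma 4(a) gives $\lambda^2\le C\eta\kappa^{-2/3}/n$.

On $F$, we have $k\le s$ and $\sigma_k^{-2}\le C\kappa$, so $(p_k/\sigma_k)^2\le C\eta\kappa^{1/3}s/n$. On $H$, we have $k\le s\kappa^{-1/3}$ and $\sigma_k^{-2}\le C\kappa^{2/3}$, so $(p_k/\sigma_k)^2\le C\eta\kappa^{-1/3}s/n$.

Lemma 4(b) with $\theta=\kappa^{1/6}$ and $|H|\asymp s\kappa^{-1/3}$ gives $\delta^2\ge cs^2\kappa^{-2/3}/n$, a contradiction for small $\eta$. Since $s^2\kappa^{-2/3}=r^{2/3}s^{4/3}$, the proof is complete. ∎
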